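# The Round Complexity of Entry Selection in Over-the-Air Federated Learning: A Three-Quarters Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** In over-the-air federated learning with $k$ waveforms, the server hears only $k$ of the $d$ gradient entries in each round. FAIR-$k$ selects them by stale magnitude and by age. We determine, up to logarithmic factors, how many rounds the best possible server needs.

Clients send one stochastic gradient per round, and the server may broadcast any model and any mask. The loss is $L$-smooth with initial gap $\Delta$. Its gradient is arbitrary on an unknown set of $S$ persistent entries and has $\ell_1$-norm at most $\sqrt s\,\epsilon$ elsewhere, where $S+s\le k\le d/2$. Put $R=d/k$ and $P=L\Delta/\epsilon^2$. Under worst-case noise of variance $\sigma^2\ge\epsilon^2$, with $P$ above a constant and $S,s$ at least polylogarithmic, the minimax number of rounds needed to reach gradient norm $\epsilon$ is

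$$
\widetilde\Theta\Big(\frac{\sigma^2}{\epsilon^2}\Big[R+\min\big\{RP,\;R^{1/2}sP+R^{3/4}\sqrt{SP}\big\}\Big]\Big).
$$

The lower bound holds for every adaptive randomized policy. The optimal policy perturbs the broadcast model, so that the selected entries carry information about the unselected ones. Whenever this information misleads it, the policy identifies new persistent entries. Policies that leave an entry unchanged until they hear a nonzero value for it, including FAIR-$k$, need $\Omega(R\min\{S,P\}\sigma^2/\epsilon^2)$ rounds.

**Index Terms.** Federated learning, over-the-air computing, parameter selection, age of update, minimax complexity.

## I. Introduction

Over-the-air computation (OAC) aggregates the clients' gradients on a common set of orthogonal waveforms. When the model has more parameters than there are waveforms, the server must announce a mask that selects the entries to be sent. A visit to all entries, which we call a *sweep*, takes about $R=d/k$ rounds. Round-Robin with one gradient step per sweep is therefore $R$ times slower than uncompressed training.

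Zhu et al. [1] proposed FAIR-$k$ to reduce this cost. It assigns some waveforms to the entries with the largest stored magnitudes and the rest to those with the largest age of update (AoU). The design rests on the observation that large entries tend to persist, although some are replaced as training proceeds. In their convergence bound, however, the policy enters only through the mean AoU. The bound thus cannot express a benefit from magnitudes, and it leaves the underlying question open:

*When the important entries are few but unknown, how much of the factor $R$ can the server avoid, and how often must it refresh everything?*

We answer this question for gradients with a persistent part and a transient part. The persistent part occupies $S$ fixed, unknown entries. The transient part has bounded $\ell_1$-norm and may move anywhere.

### A. Main Contributions

All results assume one stochastic gradient per round, a smooth loss, and $S+s\le k\le d/2$.

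- **An optimal policy.** We give a policy whose total cost is, up to logarithms, that of
$$
n^\star=1+\min\Big\{P,\ \frac{sP}{\sqrt R}+\frac{\sqrt{SP}}{R^{1/4}}\Big\}\tag{1}
$$
accurate sweeps (Theorem 1). It works at every noise level.

- **A matching lower bound.** No policy improves on (1) by more than logarithmic factors (Theorem 2). This bound requires $\sigma\ge\epsilon$, $P$ above a constant, and $S,s$ at least polylogarithmic. It places no restriction on the broadcast models or on the server's computation.

- **A separation from existing policies.** FAIR-$k$, Top-$k$ and Round-Robin need the cost of $\Omega(\min\{S,P\})$ accurate sweeps (Proposition 1). For $S=P=\sqrt R$, polylogarithmic $s$ and $\sigma=\epsilon$, they need $\Omega(R^{3/2})$ rounds, whereas the optimum is $\widetilde\Theta(R^{5/4})$.

### B. Prior Works

*1) Compression for federated learning.* FAIR-$k$ [1] and the age-aware scheme of [2] choose a common mask from past aggregates. Other schemes let clients send linear projections of the gradient [3]–[5]. Such precoding lies outside the mask model, and our lower bound does not apply to it.

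Huang et al. [6] prove lower bounds against worst-case compressors, which the server does not get to choose. Acharya et al. [7] ask whether adaptive processing of gradients helps in convex optimization. They find that it does not for the standard classes, but that it can for a structured sparse problem.

*2) Coordinate methods and lower bounds.* Approximate greedy selection [8] uses additional information on how the partial derivatives change, and bandit sampling [9] refreshes its scores periodically. Sparse zeroth-order methods [10] use function values, which our server does not receive. Peng, Tang and Jia [11] show that deterministic zeroth-order methods pay about $d$ queries for each direction they discover. Proposition 1 is a statement of the same kind, and Theorem 1 shows that a randomized server can avoid paying a sweep per discovery.

*3) Borrowed ideas.* Our gradient tracker combines Hessian symmetry, as used in sparse Hessian estimation [12], with Gaussian smoothing [13] and recursive gradient estimation [14].

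Our lower bound uses the chain principle of [15], the Bernoulli noise of [16], and entrywise testing as in adaptive sensing [17]. Long chains in low dimension appear in [18], [19], and the construction in [19] is recursive, as is ours. We give a separate construction because we must control how quickly each link is switched on.

The exponent $3/4$ comes from an additional argument. A wrong prediction of the tracker certifies that many unidentified persistent entries can be exposed (Lemma 2).

### C. Notation

We write $\|\cdot\|$ for the Euclidean norm and $[d]=\{1,\dots,d\}$. The restrictions of $h$ and $\nabla f$ to a set $\mathcal A$ are $h_{\mathcal A}$ and $\nabla_{\mathcal A}f$, padded with zeros when needed. The letters $c,C$ denote small and large absolute constants, which may change from line to line. Throughout,

$$
R=\frac dk,\qquad P=\frac{L\Delta}{\epsilon^2}\ge1,\qquad B=1+\frac{\sigma^2}{\epsilon^2},\qquad \ell=\ln(dPB).
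$$

A tilde hides powers of $\ell$.

## II. System Model

A server and $N$ clients minimize $f=\frac1N\sum_n f_n$, starting from $w_0\in\mathbb R^d$. In round $t$, the server broadcasts a model $w_t$ and a mask $\mathcal M_t\subseteq[d]$ with $|\mathcal M_t|\le k$. Each client transmits the selected entries of one stochastic gradient at $w_t$. After dividing the aggregate by the mean channel gain, the server obtains

$$
\big(\nabla f(w_t)+\zeta_t\big)_{\mathcal M_t}.\tag{2}
$$

**Assumption 1.** The gradient $\nabla f$ is $L$-Lipschitz, and $f(w_0)-\inf f\le\Delta$.

**Assumption 2.** The vector $\zeta_t$ is drawn afresh from a law that depends only on $w_t$. It satisfies $\mathbb E\zeta_t=0$ and $\mathbb E\|\zeta_t\|^2\le\sigma^2$.

This covers the system of [1] with one local step. Suppose that the fading has mean $\mu_c$ and variance $\sigma_c^2$, and that the thermal noise has variance $\sigma_z^2$. Suppose also that the stochastic gradients have variance at most $\sigma_s^2$ and second moment at most $G^2$. Then one may take

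$$
\sigma^2=\frac{\mu_c^2\sigma_s^2+\sigma_c^2G^2}{\mu_c^2N}+\frac{d\sigma_z^2}{\mu_c^2N^2}.
$$

**Assumption 3.** There is a set $\mathcal S\subseteq[d]$ with $|\mathcal S|\le S$ such that

$$
\|\nabla_{\mathcal S^c}f(w)\|_1\le\sqrt s\,\epsilon\qquad\text{for all }w.
$$

Here $S\ge0$ and $s\ge1$ are integers with $S+s\le k\le d/2$.

The scaling of $s$ allows the transient part to consist of $s$ entries of size $\epsilon/\sqrt s$, in locations that vary with $w$. The server knows $L,\Delta,\sigma,\epsilon,S,s$, but not $\mathcal S$.

A *policy* chooses every broadcast model, every mask and its final output $\hat w$ as a randomized function of the past observations. Let $T^\star$ be the least number of rounds in which some policy achieves $\|\nabla f(\hat w)\|\le\epsilon$ with probability at least $2/3$, for every loss and noise law satisfying Assumptions 1–3.

## III. Over-the-Air Model Training

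We rescale so that $L=\epsilon=1$, and set

$$
\begin{gathered}
m=100s+\Big\lceil\min\big\{S,(S\sqrt R/P)^{1/2}\big\}\Big\rceil,\qquad
\tau=\max\{1,\lfloor\sqrt R/m\rfloor\},\\
\beta=\frac{10^{-4}}{P+d},\qquad q=\lceil\log_2(d/\beta)\rceil,\qquad \omega=\sqrt{2\ln(2d/\beta)},\\
r=\frac1{64\,\omega\sqrt m},\qquad \kappa=1+\frac{\sigma^2}{r^2},\qquad M=\lceil2^{15}\tau m\kappa\rceil .
\end{gathered}
$$

The policy looks for entries of size about $m^{-1/2}$ or larger. It performs a sweep at least once every $\tau$ descent steps.

### A. General Procedure

The server keeps a *pool* $\mathcal W$ of entries that it always reads. Let $\mathcal U=[d]\setminus\mathcal W$. A *dither* is a vector $v=ru$, where $u$ is standard Gaussian on $\mathcal U$ and zero on $\mathcal W$. Define $\bar f(w)=\mathbb E f(w+v)$.

The policy uses three operations. A set of more than $k$ entries is read over several rounds.

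**Read$(w,\mathcal A)$.** Read $\mathcal A$ at $w$ repeatedly. Return the entrywise median of $2q-1$ averages, each of $n_0=\max\{1,\lceil8\cdot10^4\sigma^2\rceil\}$ readings.

**Probe$(w,\delta)$.** Draw a dither $v=ru$ and a uniform $\vartheta\in[0,1]$. Read the support of $\delta$ once at each of $w+\vartheta\delta\pm v$, obtaining $z^\pm$. Return

$$
X=\frac{\langle z^+-z^-,\delta\rangle}{2r}\,u.\tag{3}
$$

A probe reads only the entries that are being moved. Nevertheless, its mean is the change of $\nabla\bar f$ on all of $\mathcal U$.

**Harvest$(h)$.** Here $h$ is the gradient at a given point, or the difference of the gradients at two given points.

1. Draw a uniform $\lambda\in[0,1]$. If $\lambda<1/(8d)$, do nothing.
2. Otherwise, form an estimate $\hat h$ by averaging $\max\{1,\lceil256\sigma^2\ln(8d)/\lambda\rceil\}$ sweeps at each point.
3. Add to $\mathcal W$ every $j$ with $|\hat h_j|\ge\lambda/(2\sqrt m)$.

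### B. Parameter Updating Policy

**Algorithm 1.** Start with $w=w_0$ and $\mathcal W=\emptyset$.

1. *Begin an epoch.* Set $\mathcal U=[d]\setminus\mathcal W$. Draw a dither $v$ and let $b^0=\mathrm{Read}(w+v,\mathcal U)$. Set $2q-1$ accumulator vectors to zero.

2. *Descend.* For $n=1,\dots,\tau$, do the following.
   - Let the buffer $b$ be $b^0$ plus the entrywise median of the accumulators.
   - Set $\mathcal A=\mathcal W\cup\{j\in\mathcal U:|b_j|\ge1/(16\sqrt m)\}$.
   - Let $g'=\mathrm{Read}(w,\mathcal A)$. If $\|g'\|<1/4$, go to step 3.
   - Set $\delta=-g'/(4\|g'\|)$. If $n<\tau$, add to each accumulator the average of its own $M$ fresh calls to $\mathrm{Probe}(w,\delta)$.
   - Set $w\leftarrow w+\delta$.

   After $\tau$ steps, return to step 1.

3. *Handle a stall.* Let $g=\mathrm{Read}(w,[d])$. If $\|g\|\le0.99$, output $w$. Otherwise let $\mathcal J$ index the $m$ entries of $g$ outside $\mathcal A$ that are largest in magnitude, or all of them if there are fewer.
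   - If $\|g_{\mathcal J}\|<1/2$, let $h=\nabla f(w)$.
   - Otherwise, put $z=-g_{\mathcal J}/(8\|g_{\mathcal J}\|)$, draw a dither $v$ and a uniform $\vartheta\in[0,1]$, and let
   $$h=\nabla f(w+z+\vartheta v)-\nabla f(w+\vartheta v).$$

   Call $\mathrm{Harvest}(h)$ and return to step 1.

**Remark 1.** The dither has to be large enough to be heard through the noise. It may then change the gradient substantially, so the buffer can miss a large entry of $\nabla f$. The second branch of step 3 handles this case. A small perturbation of each parameter can erase a large entry only if many dithered parameters influence that entry. The difference $h$ exposes those parameters.

## IV. Convergence Analysis

### A. Dynamics of the Buffer and the Pool

Call a Read *accurate* if its Euclidean error is at most $0.01$. Call the buffer *accurate* if

$$
b=\nabla_{\mathcal U}\bar f(w)+e+e',\qquad \|e\|\le0.01,\qquad \|e'\|_\infty\le\frac1{32\sqrt m}.\tag{4}
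$$

**Lemma 1.** *Given the past, each Read is accurate with probability at least $1-\beta$. The buffer is accurate throughout an epoch with probability at least $1-3\beta$. When the buffer is accurate, $|\mathcal A|\le|\mathcal W|+S+7m$.*

*Proof.* See Appendix A.

**Lemma 2.** *Suppose that a stall produces no output, and that the buffer and its two Reads are accurate. Given the past, the ensuing Harvest adds in expectation at least $m/4$ new entries of $\mathcal S$ and at most $m$ entries outside $\mathcal S$. Its expected length is $O(B\ell^2R)$ rounds.*

*Proof.* See Appendix B.

### B. Convergence Rate

**Theorem 1.** *Under Assumptions 1–3, with $n^\star$ as in (1),*

$$
T^\star\le C\ell^2BR\,n^\star .
$$

*When the minimum in (1) equals $P$, gradient descent with full sweeps attains this bound. Otherwise Algorithm 1 attains it.*

*Proof.* See Appendix C.

The proof shows that an epoch costs about one accurate sweep, and that the number of epochs is of order

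$$
1+\frac{Pm}{\sqrt R}+\frac Sm.\tag{5}
$$

The second term counts scheduled refreshes, and the third counts stalls. A larger $m$ makes the buffer sensitive to smaller entries, which reduces stalls but shortens the epochs. Balancing the two terms gives the exponent $3/4$. Tracking alone, with $m$ large enough to rule out stalls, would give the larger term $R^{1/2}SP$.

### C. Lower Bounds

**Lemma 3.** *There is an absolute constant $C_1$ with the following property. Let $\sigma\ge\epsilon$, $P\ge C$, $d\ge4C_1\ell^2$ and $C\ell\le m\le d/4$. Let $K$ be a power of two with*

$$
K\le\max\big\{1,\ cP\ell^{-2}\min\{1,m/\sqrt R\}\big\}.
$$

*Then there is a family of losses and noise laws that satisfy Assumptions 1 and 2, and for which:*

1. *outside a fixed set of at most $C_1\ell^2$ entries, every gradient has $\ell_1$-norm at most $C_1\sqrt m\,\epsilon$;*
2. *each loss depends on at most $Km$ entries outside that set;*
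3. *a policy that succeeds with probability $2/3$ on every member needs at least $cKR\sigma^2/\epsilon^2$ rounds.*

*Proof.* See Appendices D and E.

The loss in this lemma contains $K$ hidden groups of $m$ entries, which must be found in order. Each group is switched on over a distance of about $\sqrt R/m$. At that rate, dithering reveals it no faster than a sweep does.

**Theorem 2.** *Let $\sigma\ge\epsilon$, $P\ge C$, $\min\{S,s\}\ge C\ell^2$ and $S+s\le k\le d/2$. Then*

$$
T^\star\ge c\,\ell^{-2}BR\,n^\star .
$$

*Proof.* See Appendix F.

Under these hypotheses, Theorems 1 and 2 agree within a factor $O(\ell^4)$. Up to logarithms, they give the following regimes.

- If $(S+s)P\le\sqrt R$, all of training costs as much as one accurate sweep.
- If $s\ge\sqrt R$ or $S\ge P\sqrt R$, no policy improves on Round-Robin in the worst case.
- Between these extremes, transient entries cost $BR^{1/2}sP$ rounds and persistent entries cost $BR^{3/4}\sqrt{SP}$ rounds.

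Call a policy *conservative* if entry $j$ of each broadcast model, and of the output, keeps its initial value until a nonzero value has been received for $j$. FAIR-$k$, Top-$k$ and Round-Robin are conservative for every choice of step size. We charge the initial full reading in [1] as one sweep.

**Proposition 1.** *Let $\sigma\ge0$, $P\ge C$ and $1\le S\le k\le d/2$. A conservative policy needs at least $cBR\min\{S,P\}$ rounds to succeed with probability $2/3$ under Assumptions 1 and 2, even on losses that depend on only $S$ entries.*

*Proof.* See Appendix G.

## V. Conclusion

For gradients with a persistent part and a transient part that together fit on the waveforms, (1) gives the minimax cost of entry selection under the hypotheses of Theorem 2. The optimal policy selects by magnitude, and it maintains freshness by inference as well as by rereading. No rebalancing of magnitude and age within FAIR-$k$ can overcome the lower bound of Proposition 1.

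The results are worst-case statements. The constants are large, and we make no claim about practical performance. The lower bound uses a particular sampling noise and need not be tight for thermal noise alone. We do not determine the optimal rate for $\sigma\ll\epsilon$, for $S+s\gg k$, or with several local steps per round.

## VI. Appendix

Appendices A–C use the normalization $L=\epsilon=1$. They also use Gaussian concentration [20]: if $\psi$ is $a$-Lipschitz and $u$ is standard Gaussian, then

$$
\mathbb P\big(|\psi(u)-\mathbb E\psi(u)|>x\big)\le2e^{-x^2/(2a^2)}.\tag{6}
$$

### A. Proof of Lemma 1

*Reads.* Let $\sigma_j^2$ be the noise variance of entry $j$ at the queried model, so that $\sum_j\sigma_j^2\le\sigma^2$. By Chebyshev's inequality, an average errs by more than $\sqrt{8/n_0}\,\sigma_j$ with probability at most $1/8$.

The median errs by that much only if $q$ of the averages do. This has probability at most $4^q8^{-q}\le\beta/d$. With probability at least $1-\beta$, the total error is therefore at most $\sqrt{8/n_0}\,\sigma\le0.01$.

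*Initialization.* Let $e$ be the error of the Read in step 1. By (6), with probability at least $1-\beta$, every $j$ satisfies

$$
|\partial_jf(w+v)-\partial_j\bar f(w)|\le r\omega=\frac1{64\sqrt m}.\tag{7}
$$

*Probes.* We have

$$
\bar f(w+\delta)-\bar f(w)=\mathbb E\langle\nabla f(w+\vartheta\delta+ru),\delta\rangle .
$$

Differentiating the Gaussian density with respect to $w_j$, for $j\in\mathcal U$, gives

$$
\partial_j\bar f(w+\delta)-\partial_j\bar f(w)=\mathbb E\Big[\frac{u_j}r\langle\nabla f(w+\vartheta\delta+ru),\delta\rangle\Big]=\mathbb EX_j .
$$

The last equality uses the symmetry of $u$ and the fact that the noise has mean zero.

Given $\vartheta$, write $X_j=u_j(\psi(u)+\xi)$. The function $\psi$ is odd and $\|\delta\|$-Lipschitz. Given $u$, the noise term $\xi$ has mean zero and variance at most $\sigma^2\|\delta\|^2/(2r^2)$. This remains true if the support of $\delta$ is split over several masks.

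Integrating (6) gives $\mathbb E\psi^4\le16\|\delta\|^4$. Since $\mathbb Eu_j^4=3$ and $\|\delta\|=1/4$, the Cauchy–Schwarz inequality yields

$$
\mathbb EX_j^2\le\|\delta\|^2\Big(7+\frac{\sigma^2}{2r^2}\Big)\le\kappa .
$$

*Medians.* The accumulators are dependent because they influence the trajectory. Fix $j$, and regard them as being updated one at a time.

Let $E_a$ be the error of accumulator $a$, relative to the change of $\partial_j\bar f$ over the steps it has processed. Each update adds to $E_a$ a conditionally centered term of variance at most $\kappa/M$. If accumulator $a$ has been updated $n_a$ times, then for any set $\mathcal I$ of $q$ accumulators,

$$
\prod_{a\in\mathcal I}\Big(E_a^2+(\tau-n_a)\frac\kappa M\Big)
$$

is a nonnegative supermartingale. Its initial value is at most $8^{-q}(64\sqrt m)^{-2q}$.

By the maximal inequality, the probability that all errors in $\mathcal I$ ever exceed $1/(64\sqrt m)$ in magnitude at the same time is at most $8^{-q}$. Take a union bound over at most $4^q$ sets and $d$ entries. With probability at least $1-\beta$, every median has error at most $1/(64\sqrt m)$ throughout the epoch. Together with (7), this proves (4).

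*The active set.* If $j\in\mathcal A\setminus(\mathcal W\cup\mathcal S)$, then (4) implies that $|\partial_j\bar f(w)|$ or $|e_j|$ is at least $1/(64\sqrt m)$. Assumption 3 passes to $\bar f$ by averaging. The number of such $j$ is thus at most $64\sqrt{ms}+0.64^2m\le7m$. ∎

### B. Proof of Lemma 2

Put $\bar h_j=\min\{|h_j|,m^{-1/2}\}$. In both branches of step 3,

$$
\|h_{\mathcal S^c}\|_1\le2\sqrt s\le\sqrt m/5.\tag{8}
$$

We first show that

$$
\mathbb E\sum_{j\in\mathcal S\cap\mathcal U}\bar h_j\ge\frac{\sqrt m}2.\tag{9}
$$

Accuracy of the two Reads gives $\|g_{\mathcal A}\|\le0.27$. Since $\|g\|>0.99$, it follows that $\|g_{\mathcal A^c}\|^2\ge0.907$.

*Case 1: $\|g_{\mathcal J}\|<1/2$.* Let $\mathcal V=(\mathcal A\cup\mathcal J)^c\subseteq\mathcal U$. Then $\|g_{\mathcal V}\|\ge0.81$, and every entry of $g_{\mathcal V}$ has magnitude below $m^{-1/2}$.

Clipping is 1-Lipschitz, so $\|\bar h_{\mathcal V}\|\ge0.8$. Hence

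$$
\|\bar h_{\mathcal V}\|_1\ge\sqrt m\,\|\bar h_{\mathcal V}\|^2\ge0.64\sqrt m .
$$

Entries outside $\mathcal S$ contribute at most $\sqrt s\le0.1\sqrt m$, which proves (9).

*Case 2: $\|g_{\mathcal J}\|\ge1/2$.* Define $\Xi(v)=f(w+z+v)-f(w+v)$. Then $h=\nabla\Xi(\vartheta v)$ and $\|h\|\le1/8$. Smoothness gives

$$
\Xi(0)\le-\frac{0.49}8+\frac1{128}.
$$

The entries of $\mathcal J$ were not selected into $\mathcal A$. By (4), they satisfy $|\partial_j\bar f(w)|\le3/(32\sqrt m)+|e_j|$. Since $\|z\|_1\le\sqrt m/8$ and $\bar f$ is 1-smooth,

$$
\mathbb E\,\Xi(v)=\bar f(w+z)-\bar f(w)\ge-\frac3{256}-\frac1{800}-\frac1{128}.
$$

Subtracting the two bounds and integrating along the segment from $0$ to $v$, we obtain

$$
\mathbb E\langle h,v\rangle=\mathbb E\,\Xi(v)-\Xi(0)\ge\frac1{32}.
$$

Now $|v_j|\le r\omega+r(|u_j|-\omega)_+$ and $\mathbb E(|u_j|-\omega)_+^2\le e^{-\omega^2/2}\le1/d$. Therefore

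$$
\mathbb E\langle h,v\rangle\le r\omega\,\mathbb E\|h_{\mathcal U}\|_1+\frac r8\le\frac{\mathbb E\|h_{\mathcal U}\|_1}{64\sqrt m}+\frac1{512}.
$$

It follows that $\mathbb E\|h_{\mathcal U}\|_1\ge15\sqrt m/8$. Clipping removes at most $\sqrt m\|h\|^2\le\sqrt m/64$ from this sum. Subtracting (8) as well proves (9).

*The harvest.* Given $h$ and $\lambda\ge1/(8d)$, the estimate satisfies $\mathbb E\|\hat h-h\|^2\le\lambda/(128\ln(8d))$. Call $j$ *misread* if $|\hat h_j-h_j|\ge\lambda/(4\sqrt m)$. The expected number of misread entries is at most

$$
\int_{1/(8d)}^1\frac{16m}{\lambda^2}\cdot\frac{\lambda}{128\ln(8d)}\,d\lambda=\frac m8 .
$$

An entry $j$ is added if $1/(8d)\le\lambda\le\sqrt m\,\bar h_j$ and $j$ is not misread. By (9), the expected number of new entries of $\mathcal S$ is at least $m/2-1/8-m/8\ge m/4$.

An added entry is either misread or satisfies $\lambda\le4\sqrt m|h_j|$. By (8), the expected number of additions outside $\mathcal S$ is at most $m/8+4m/5\le m$.

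Finally, integrating the number of sweeps over $\lambda$ gives $O(1+\sigma^2\ln^2(8d))$. ∎

### C. Proof of Theorem 1

For the analysis, stop the run at its first inaccurate Read or buffer. Before that time, every descent step decreases $f$ by at least

$$
\frac14\Big(\frac14-0.01\Big)-\frac1{32}\ge\frac1{40}.
$$

There are thus at most $40P$ steps, and any output satisfies $\|\nabla f(w)\|\le1$.

Let $N_h$ be the number of harvests in the stopped run. At most $S$ entries of $\mathcal S$ can ever be added to the pool. Summing the conditional bounds of Lemma 2 gives

$$
\mathbb EN_h\le4S/m,\qquad \mathbb E|\mathcal W|\le S+m\,\mathbb EN_h\le5S .
$$

The expected total length of the harvests is $O(B\ell^2RS/m)$. By Markov's inequality, with probability at least $17/20$, these three quantities are all at most 20 times their stated bounds.

On that event, the number of epochs is at most $1+40P/\tau+80S/m$. The number of Reads and epochs is then small enough that the relevant failure probabilities in Lemma 1 sum to at most $500(P+d)\beta=1/20$. Hence, with probability at least $4/5$, the three bounds hold and the run ends with a correct output.

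In such a run, $|\mathcal A|=O(S+s)=O(k)$, so a probe takes $O(1)$ rounds. The Reads of one epoch take $O(B\ell(R+\tau))=O(B\ell R)$ rounds. Probes occur only when $\tau\ge2$. Since $\kappa=O(Bm\ell)$, they then take

$$
O(\tau qM)=O(B\ell^2\tau^2m^2)=O(B\ell^2R)
$$

rounds per epoch.

We have $1/\tau\le2m/\sqrt R$, so the number of epochs is of order (5). With our choice of $m$, this is

$$
O\big(1+sP/\sqrt R+\sqrt{SP}/R^{1/4}\big).
$$

We abort the algorithm if it exceeds the resulting budget of rounds.

For the other branch of (1), take the same descent steps with $\mathcal A=[d]$ and no buffer, and stop when $\|g'\|<1/4$. This uses at most $40P+1$ Reads, or $O(B\ell RP)$ rounds. ∎

### D. Proof of Lemma 3: The Hard Losses

If $K=1$, let $\tau=2$. Otherwise let $\tau$ be the least power of two that is at least $\max\{2,\ell\sqrt R/m\}$. Set

$$
H=2\log_2(\tau K),\qquad D_n=2^{n/2},\qquad \mu=\lceil C\ell\rceil .
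$$

Write $w=(x_1,\dots,x_H,y)$ with $x_n\in\mathbb R^\mu$, and take $w_0=0$. The block $x=(x_1,\dots,x_H)$ has $H\mu\le C_1\ell^2\le d/4$ entries.

Fix a smooth nonincreasing function $\gamma$ that equals 1 on $(-\infty,1]$ and 0 on $[2,\infty)$. The loss is built from independent secrets of two kinds.

*Locks.* A lock consists of $m$ distinct, uniformly random entries $j_1,\dots,j_m$ of $y$, with independent uniform phases $\varphi_b\in\{0,\pi/2\}$. Put $\nu_b=\sqrt m\,y_{j_b}-\varphi_b$ and

$$
\phi=\frac\alpha m\sum_{b=1}^m(\sin\nu_b-1),\qquad Z=\frac1m\sum_{b=1}^m\cos^2\nu_b,\qquad \chi=\gamma(16Z),
$$

where $\alpha=2+128D_1\|\gamma'\|_\infty$. The lock's *gate* is $\chi$, and its *hit set* is $\{Z\le1/8\}$.

At any fixed point, one of the two phases gives $\cos^2\nu_b\ge1/2$. By Hoeffding's inequality, the point lies in the hit set with probability at most $e^{-m/8}$, even given the locations.

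*Keys.* A key at level $n$ is a uniform vector $a\in\{\pm\mu^{-1/2}\}^\mu$. Put

$$
\varrho=\frac{\|x_n-D_na\|}{D_n},\qquad \theta=\gamma(8\varrho),\qquad \bar\theta=\gamma(4\varrho).
$$

Its gates are $\theta$ and $\bar\theta$, and its hit set is $\{\varrho\le1/2\}$. A hit requires $x_n\ne0$ and $\langle a,x_n\rangle\ge\frac{\sqrt3}2\|x_n\|$. For a fixed point, this has probability at most $e^{-3\mu/8}$.

Define also

$$
\Phi_n(x_n)=\sqrt{D_n^2/64+\|x_n\|^2}-D_n/8,
$$

$$
V=\Phi_n(x_n-D_na)-\Phi_n(x_n)-D_n\in[-2D_n,0].
$$

*Recursion.* A *module* is a pair of functions $(\Gamma,\chi)$. A module of level 0 is the pair $(\phi,\chi)$ of a fresh lock, and we set $\Delta_0=2\alpha$.

Call $n$ a *doubling level* if $n$ is even and $D_n>\tau$. To build a module of level $n$, take a fresh key and a module $(\Gamma',\chi')$ of level $n-1$. At a doubling level, let $(\Gamma'',\chi'')$ be an independent module of level $n-1$. At other levels, let it be $(0,1)$. Define

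$$
\Gamma=(1-\theta)\Gamma'+\theta(\Gamma''-\Delta_{n-1})+(\chi'+\bar\theta-\chi'\bar\theta)V,\qquad \chi=\theta\chi''.\tag{10}
$$

Put $\Delta_n=2\Delta_{n-1}+2D_n$ at doubling levels and $\Delta_n=\Delta_{n-1}+2D_n$ otherwise. By induction, $-\Delta_n\le\Gamma\le0$.

The normalized loss is $F=\sum_{n\le H}\Phi_n+\Gamma$, where $\Gamma$ has level $H$. There are $\log_2K$ doubling levels, so $F$ contains $K$ locks.

**Gap and smoothness.** Doubling occurs at most at every second level, and $D_{n+2}=2D_n$. Hence $\Delta_n\le C(n+1)D_n$, and

$$
F(0)-\inf F\le CH\tau K.\tag{11}
$$

At level 0, the first two derivatives of $\phi$ and $\chi$ have bounded norms. At level $n\ge1$, the function $\chi$ is either $\theta$ or the product of two such gates from levels $n$ and $n-1$. Thus the gradients of $\theta,\bar\theta,\chi',\chi$ have norm at most $C/D_n$, and their Hessians have norm at most $C/D_n^2$. Moreover, $\|\nabla V\|\le2$, and the Hessians of $V$ and $\Phi_n$ have norm at most $C/D_n$.

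Let $G_n$ and $L_n$ bound the gradient and Hessian norms of $\Gamma$ at level $n$. Differentiating (10) gives

$$
G_n\le G_{n-1}+Cn,\qquad L_n\le L_{n-1}+\frac{C(G_{n-1}+n)}{D_n}.
$$

Thus $G_n\le C(n+1)^2$, and the increments of $L_n$ are summable. The function $F$ is therefore $L_*$-smooth for an absolute constant $L_*$.

**Large gradients.** We claim that a module of level $n$ satisfies

$$
\Big\|\nabla\Big(\sum_{l\le n}\Phi_l+\Gamma-\eta\chi\Big)\Big\|\ge\frac12\quad\text{wherever }\chi<1.\tag{12}
$$

The claim is for $0\le\eta\le2D_1$ if $n=0$, and for all $\eta\ge0$ if $n\ge1$.

At level 0, $\chi<1$ implies $\|\nabla\phi\|=\alpha\sqrt Z>\alpha/4$. Also $\|\nabla\chi\|\le16\|\gamma'\|_\infty$. The choice of $\alpha$ gives (12).

For $n\ge1$, note that $\|\nabla\Phi_n(x_n-D_na)\|\ge1/\sqrt2$ when $\varrho\ge1/8$. There are three cases.

- *$\varrho\le1/8$.* Here $\theta=\bar\theta=1$, so $\chi''=\chi<1$. The level is a doubling level, and $n-1\ge1$. Apply (12) for $(\Gamma'',\chi'')$ in the variables other than $x_n$.

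- *$1/8<\varrho\le1/4$.* Here $\bar\theta=1$ and $\nabla\bar\theta=0$. The gradient in $x_n$ is
$$
\nabla\Phi_n(x_n-D_na)+(\Gamma''-\Delta_{n-1}-\Gamma'-\eta\chi'')\nabla\theta .
$$
The coefficient is nonpositive, and $\nabla\theta$ points toward $D_na$. Both terms therefore point away from $D_na$, and their sum has norm at least $1/\sqrt2$.

- *$\varrho>1/4$.* Here $\theta$ vanishes nearby. If $\chi'=1$, the gradient in $x_n$ is $\nabla\Phi_n(x_n-D_na)$. If $\chi'<1$, apply (12) for $(\Gamma',\chi')$ in the other variables, with $-(1-\bar\theta)V\in[0,2D_n]$ in place of $\eta$.

This proves (12).

**The noise.** Let $F_0$ be obtained from $F$ by replacing the $\phi$ and $\chi$ of every lock with zero. Put $\Psi=F-F_0$, and define $\Psi$ in the same way for each module. Then

$$
\Psi=(1-\theta)\phi+(1-\bar\theta)V\chi\ \ \text{at level 1},\qquad \Psi=(1-\theta)\Psi'+\theta\Psi''\ \ \text{at higher levels},
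$$

where $\chi$ in the first formula is the lock's gate. Since $\sum_n1/D_n<\infty$,

$$
|\Psi|\le C,\qquad \|\nabla\Psi\|\le C,\qquad \|\nabla_yF\|_1=\|\nabla_y\Psi\|_1\le C\sqrt m.\tag{13}
$$

In each round, the server receives the selected entries of the gradient of the sample loss

$$
F_0+\frac\xi p\big(\Psi+\langle\zeta,x\rangle\big),\qquad \xi\sim\mathrm{Bernoulli}(p),\qquad \zeta\sim\mathcal N\Big(0,\frac{I}{32H\mu}\Big).\tag{14}
$$

The variables $\xi$ and $\zeta$ are fresh and independent. This gradient is unbiased, with variance $(1/p-1)\|\nabla\Psi\|^2+1/(32p)$.

Let $\bar\sigma=\sigma/(4\epsilon)\ge1/4$ and $p=\min\{1,C/\bar\sigma^2\}$. Then the variance is at most $\bar\sigma^2$, and $1/p\ge c\sigma^2/\epsilon^2$.

**Scaling.** Set

$$
f(w)=\frac{16\epsilon^2L_*}{L}\,F\Big(\frac{Lw}{4\epsilon L_*}\Big),
$$

and scale the sample losses in the same way. Gradients are multiplied by $4\epsilon$, so Assumption 2 holds. Assumption 1 follows from (11) and the bound on $K$. Part 1 of the lemma follows from (13), and part 2 from the construction.

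By (12), every $\epsilon$-stationary point has top-level $\chi=1$.

### E. Proof of Lemma 3: The Number of Rounds

We work with $F$ and fix the policy's random seed. Put $T_0=\lfloor c_0R/p\rfloor$, where $c_0$ is a small absolute constant. We show that a policy with $T\le K(T_0+1)/2$ rounds succeeds with probability at most $1/3$ over the random instance. This implies part 3. We treat the output as query $T+1$.

**The chain.** Order the secrets recursively: first those of $(\Gamma',\chi')$, then the key, and then those of $(\Gamma'',\chi'')$. Let their hit sets be $\Omega_1,\dots,\Omega_Q$. Here $Q\le K(H+1)$, and the last secret is a key.

Obtain $F^{(i)}$ and $F_0^{(i)}$ by setting the gates of secrets $i,\dots,Q$ to zero. Outside $\bigcup_{i'\ge i}\Omega_{i'}$, they agree locally with $F$ and $F_0$. For $i\le Q$, they have the following properties.

- They involve only secrets $1,\dots,i$, and the top-level $\chi$ becomes identically zero.
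- If secret $i$ is a lock, it does not enter $F_0^{(i)}$. It enters $F^{(i)}$ only through a term $\Pi(x)\phi(y)$, where $\Pi$ is a product of earlier gates $\theta$ from distinct doubling levels.

Both properties follow by induction from (10). If $i$ belongs to the first submodule, then $\Gamma=\Gamma'$. If $i$ is the key, then $\Gamma=\Gamma'+\chi'V$. If $i$ belongs to the second submodule, the secrets of that submodule enter only through $\theta\Gamma''$.

In particular,

$$
0\le\Pi\le1,\qquad \|\nabla\Pi\|\le C/\tau,\tag{15}
$$

and $\Pi\equiv1$ when $K=1$. Taking $i=Q$ also shows that a successful output lies in $\Omega_Q$.

Consider an ideal process with a pointer $i$, initially 0. Set $\Omega_0=\mathbb R^d$ and $\Omega_{Q+1}=\emptyset$. If the current query lies in $\Omega_i$, the pointer increases by one. The reply is then generated by (14) from $F^{(i)}$ and $F_0^{(i)}$, using the updated pointer.

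The ideal and real processes agree unless some query hits a secret beyond the pointer's value before that query. Until the pointer reaches a secret, the ideal process is independent of it. The probability of such a hit is therefore at most

$$
(T+1)\,Q\,\max\{e^{-m/8},e^{-3\mu/8}\}\le1/12,
$$

because $m,\mu\ge C\ell$. In the absence of such a hit, success requires the pointer to pass all $K$ locks.

**One lock.** Condition on the history up to the query at which the pointer reaches a given lock. We show that the next $T_0$ queries hit this lock with probability at most $1/8$.

For this purpose, generate $T_0$ replies from $F^{(i)}$ and $F_0^{(i)}$, regardless of any hit. Let $Y$ consist of these replies and their variables $\xi$. Write $\mathbf j$ and $\varphi$ for the locations and phases of the lock.

Fix $b$, and condition on the locations and phases of the other $m-1$ components. We compare three laws of $Y$.

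- $\mathsf P_{j_b,\varphi_b}$ is the true law.
- $\mathsf P_\circ$ is the law when the term $\frac\alpha m\sin\nu_b$ is deleted from $\phi$.
- $\mathsf P'$ uses the true replies on $x$ and the replies with that term deleted on $y$.

By (15), the deletion changes the mean reply on $x$ by at most $C/(pm\tau)$, and only in rounds with $\xi=1$. The chain rule and the formula for the divergence between Gaussians give

$$
\mathrm{KL}(\mathsf P_\circ\|\mathsf P')\le\frac{CpT_0H\mu}{m^2\tau^2}\le Cc_0 .
$$

The last step uses $\tau\ge\ell\sqrt R/m$. If $K=1$, the divergence is zero.

The processes $\mathsf P'$ and $\mathsf P_{j_b,\varphi_b}$ agree until entry $j_b$ is selected in a round with $\xi=1$. Under $\mathsf P_\circ$, the transcript is independent of $j_b$, which is uniform over at least $d/2$ entries. Averaged over $j_b$, that event has $\mathsf P_\circ$-probability at most $2pT_0k/d\le2c_0$.

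Its probability under $\mathsf P'$ exceeds this by at most $\mathrm{TV}(\mathsf P_\circ,\mathsf P')$. Pinsker's inequality and the triangle inequality now give

$$
\mathbb E\,\mathrm{TV}(\mathsf P_\circ,\mathsf P_{j_b,\varphi_b})\le2c_0+C\sqrt{c_0}\le\frac1{512}.
$$

The mutual information, in nats, between a fair bit and an observation is at most the total variation distance between the two conditional laws. Since the phases are independent,

$$
I(\varphi;Y\mid\mathbf j)\le\sum_{b=1}^mI(\varphi_b;Y\mid\mathbf j,\varphi_{-b})\le\frac m{256}.
$$

If the phases were redrawn independently of $(\mathbf j,Y)$, the $T_0$ queries would hit the lock with probability at most $T_0e^{-m/8}\le e^{-m/16}$. For any event $E$, data processing gives [21]

$$
\mathsf P(E)\le\frac{\mathrm{KL}(\mathsf P\|\mathsf Q)+\ln2}{\ln(1/\mathsf Q(E))}.
$$

Apply this with $\mathsf P$ the true joint law and $\mathsf Q$ the law with redrawn phases. The probability of a hit is at most $(m/256+\ln2)/(m/16)\le1/8$.

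**All locks.** Call a lock *short* if the pointer leaves it within $T_0$ rounds of reaching it. The expected number of short locks is at most $K/8$. With probability at least $3/4$, fewer than $K/2$ locks are short, and passing all locks then takes more than $K(T_0+1)/2$ rounds.

The success probability is thus at most $1/4+1/12=1/3$. Finally, $T_0+1\ge c_0R/p\ge cR\sigma^2/\epsilon^2$. ∎

### F. Proof of Theorem 2

Since $\sigma\ge\epsilon$, we have $B\le2\sigma^2/\epsilon^2$.

First apply Lemma 3 with $m=\lfloor cs\rfloor$ and the largest permitted $K$. Let $\mathcal S$ be the fixed set in part 1 of the lemma, which has at most $S/2$ entries. Assumption 3 holds, and

$$
T^\star\ge cBR\Big(1+\ell^{-2}\min\{P,\ sP/\sqrt R\}\Big).\tag{16}
$$

Next put $K_1=\min\{P,\sqrt{SP}/R^{1/4}\}$ and $m_1=S/K_1$. Since $K_1^2\le SP/\sqrt R$,

$$
P\min\{1,m_1/\sqrt R\}\ge K_1 .
$$

If $K_1\le1$ or $m_1\le s$, then (16) already gives $T^\star\ge cBRK_1/\ell^2$.

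Otherwise, apply Lemma 3 with $m=\lfloor m_1/2\rfloor$ and with $K$ the largest power of two not exceeding $\max\{1,cK_1/\ell^2\}$. Then $Km\le S/2$. Each loss depends on at most $S$ entries, so Assumption 3 holds. Again $T^\star\ge cBRK_1/\ell^2$.

Combining this bound with (16) proves the theorem. ∎

### G. Proof of Proposition 1

We use the function $F_K:\mathbb R^K\to\mathbb R$ of [15]. By [16, Lemma 2], it has the following properties.

- It is 152-smooth, $F_K(0)-\inf F_K\le12K$, and $\|\nabla F_K\|_\infty\le23$.
- If $x_i=0$ for all $i\ge j$, then $\partial_iF_K(x)=0$ for all $i>j$.
- If $x_K=0$, then $\|\nabla F_K(x)\|>1$.

Take $K=\min\{S,\lfloor P/1824\rfloor\}$. Place the $K$ variables at distinct random entries. Rescale so that the loss is $L$-smooth and its gradients are multiplied by $\epsilon$. Assumption 1 then holds.

As in [16], multiply the partial derivative that follows the last nonzero chain variable by $\xi/p$, where $\xi\sim\mathrm{Bernoulli}(p)$ and $1/p=1+\sigma^2/(23\epsilon)^2$. Assumption 2 holds as well.

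Let $j$ be the first chain variable for which no nonzero value has been received. A conservative policy keeps variable $j$ and all later ones at zero. Until a nonzero value arrives for $j$, the replies do not depend on its location, which is uniform over at least $d/2$ entries.

A nonzero value requires both selecting that entry and $\xi=1$. Its probability of arriving within $T_0=\lfloor R/(16p)\rfloor$ rounds is therefore at most $2pT_0/R\le1/8$.

At most one new variable is found per round, and success requires finding all $K$. The counting argument at the end of Appendix E gives the lower bound $K(T_0+1)/2\ge cBR\min\{S,P\}$. ∎
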